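# A Gradient-Critic Approach to Deterministic Policy Evaluation in Factored MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a weakly coupled factored MDP, the value of a policy depends little on distant variables. The standard way to exploit this is to tabulate the value on a neighborhood. For accuracy $\varepsilon$, this takes $\exp(\mathrm{poly}(1/\varepsilon))$ entries on general bounded-degree graphs and saves nothing on dense graphs. In this paper, we show that polynomial resources suffice. We connect the target process to a trivial one and reconstruct its value from the derivatives at the trivial end. These derivatives are *gradient critics* in the sense of Tosatto et al. (2022). Their Bellman equation bounds all orders at once, uniformly in the number of variables and in the horizon. On bounded-degree graphs, $\mathrm{poly}(1/\varepsilon)$ explicit features per agent then approximate the values of all local policies in max norm. For smooth local laws on arbitrary graphs, we obtain a deterministic, fully polynomial evaluation algorithm. Both results hold whenever the total influence on each variable is at most $1-\delta$. At $1+\delta$, the first is false and the second would derandomize promise-BPP.

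## 1 Introduction

Factored MDPs describe large systems through the local laws of their variables. Evaluating a fixed policy is the most basic task in such a model, but the value function does not inherit the factorization (Koller & Parr, 1999). Rollouts estimate it at a single state. They need randomness, however, and they give no compact representation of the function. We ask when a few features represent the value accurately, and when it can be computed deterministically in polynomial time.

One approach fits a linear combination of local features (Koller & Parr, 1999; Guestrin et al., 2003). Its guarantees are relative to the best function in the span, so they do not say whether good features exist. A second approach assumes that the variables influence each other weakly. The value then decays with graph distance and can be truncated to a neighborhood (Qu et al., 2020a,b). The resulting tables are exponential in the size of that neighborhood.

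For dense belief networks with small weights, Kearns & Saul (1998) give deterministic bounds whose accuracy is set by the fan-in and degrades with depth. Ng & Jordan (1999) refine them for two layers. The derandomization of Dagum & Luby (1997) is quasi-polynomial at constant depth.

Deterministic counting has advanced further for undirected models. Barvinok & Barvinok (2021) give a quasi-polynomial algorithm for weakly interacting Ising models. At bounded degree, coupling independence yields polynomial time (Chen et al., 2024) and zero-freeness (Shao & Shi, 2026). Yi (2026) and Yin & Zhang (2026) obtain polynomial time for several spin systems without a degree bound. These results concern partition functions, and Section 2 explains the obstacle to treating our problem as one. Coupling towards the past (Feng et al., 2023) works directly with a Markov chain, but needs updates that usually ignore their neighbors.

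In this work, we use two observations that Tosatto et al. (2022) made for off-policy gradient estimation (see also Ni et al., 2022). First, the derivative of a value function solves a Bellman equation with the same transition operator. Second, a linear space containing the value critics also contains this gradient critic. We prove a quantitative version for derivatives of every order, in a space that every weakly coupled network provides (Theorem 1). This gives:

- **Polynomially many features.** At bounded fan-in, a fixed list of $\mathrm{poly}(1/\varepsilon)$ features approximates the value of every weakly coupled network on the graph (Theorem 2).
- **Deterministic evaluation.** For smooth local laws, the value is computable in fully polynomial time, with no bound on fan-in, fan-out or depth (Theorem 3).
- **A sharp threshold.** Just above total influence $1$, the number of features becomes exponential in the number of inputs, and evaluation becomes promise-BPP-hard (Theorem 4).

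To our knowledge, neither upper bound was known, even at bounded fan-in.

Several ingredients are borrowed. The influence condition and the first-order part of Lemma 4 go back to Dobrushin (1968) and Vasershtein (1969). Gross (1981) and Prakash (1983) used that condition to differentiate Gibbs states. Series expansions of Markov chain performance are classical (Cao, 1998), and complex Markov chains appear in Liu et al. (2024). The extrapolation step is Barvinok's (2016), and the enumeration of connected sets follows Patel & Regts (2017).

## 2 The Issue of Neighborhood Size

We describe an MDP and a policy by the directed network obtained by unrolling them in time. It has nodes $1,\dots,N$ with values in $\mathcal A=\{0,\dots,q-1\}$, where $q\ge2$. The first $n<N$ nodes are inputs and hold the start state $s$. Each later node $v$ is drawn from a local law $p_v(\cdot\mid x_1,\dots,x_{v-1})$.

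A reward term in $[0,1]$ is represented by a Bernoulli node with that mean. Returns are sums of such terms, so it suffices to evaluate
$$V(s)=\Pr(X_N=1\mid X_1=s_1,\dots,X_n=s_n).$$
The positive integers $q,m,B,W$ below are fixed, and implicit constants may depend on them.

**Assumption 1 (Smooth Local Laws).** Each local law has the form
$$p_v(a\mid x)=F_{v,a}(y_v(x)),\qquad y_v(x)=\sum_{u<v}M_v(u,x_u)\in\mathbb R^m,$$
where $\sum_{u,b}|M_v(u,b)_l|\le1$ for each coordinate $l$. The functions $F_{v,a}$ are holomorphic at the points of $\mathbb C^m$ whose max-norm distance from $[-1,1]^m$ is less than $1/B$. On that set, $\sum_aF_{v,a}=1$ and $\sum_a|F_{v,a}|\le B$.

The weights $M_v(u,\cdot)$ vanish unless $u$ is a parent of $v$. The assumption covers the usual local models.

- *Tables with at most $d$ parents*, including tables with zeros. Let $y_v$ list the $qd$ parent indicators. Take $F_{v,a}$ multilinear for $a\ne0$, and set $F_{v,0}=1-\sum_{a\ne0}F_{v,a}$.
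- *Softmax and sigmoid laws with any number of parents.* The biases are arbitrary, and each logit has total absolute weight at most $L$. Any $B\ge\max(2,L)$ works, because the logits then have imaginary part below $\pi/3$.

For algorithmic statements, the weights and the Taylor coefficients of $F_v$ at $0$ are rational. Coefficients up to degree $k$ must be computable in time polynomial in the input length and $2^k$. This holds for rational tables, and for softmax laws whose exponentiated biases are rational.

Let the influence $c_{vu}$ be the largest total variation distance between $p_v(\cdot\mid x)$ and $p_v(\cdot\mid x')$ when $x,x'$ differ only at $u$. Put $w_v=1$ at the inputs and
$$w_v=1+\sum_{u<v}c_{vu}w_u\qquad(v>n).$$

**Assumption 2 (Weak Coupling).** $w_v\le W$ for every $v$.

Dobrushin's condition $\sum_uc_{vu}\le1-\delta$ gives $w_v\le1/\delta$ at any depth. Networks of constant depth with bounded row sums also qualify. For a $\pm1$-valued sigmoid network with conditional means $\tanh(h_v+\sum_uJ_{vu}x_u)$, we have $c_{vu}\le|J_{vu}|$.

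**Networked MDPs.** Our main example has $n$ agents on a graph. Agent $i$ holds a state-action pair $x_i=(s_i,a_i)$ with at most $q$ values. The next states are drawn independently, each from a law depending on the pairs of that agent and its neighbors. A local policy draws $a_i\sim\pi_i(\cdot\mid s_i)$. The reward is $\frac1n\sum_i r_i(x_i)$, with $r_i\in[0,1]$.

Following Qu et al. (2020b), suppose the influences of the current pairs on each next state sum to at most $1-\delta$. We call such an MDP *$\delta$-contracting*. Take the pairs as nodes. Appending an action does not increase total variation distance, so $w_v\le1+1/\delta$ for every local policy, including at a reward node.

**Truncation.** In a contracting MDP, accuracy $\varepsilon$ is obtained by truncating at radius $O(\log(1/\varepsilon))$. On a graph of exponential growth, that ball contains $\mathrm{poly}(1/\varepsilon)$ agents. A table over the ball therefore has $\exp(\mathrm{poly}(1/\varepsilon))$ entries.

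**Conditioning.** Methods for undirected models typically handle every instance obtained by pinning variables. That is impossible here unless $\mathrm P=\mathrm{NP}$. Put a fair sign on each vertex of a graph. For each edge $ij$, add $t$ children with mean $-x_ix_j/4$, so all row sums are at most $1/2$. The probability that every child equals $+1$ is a known multiple of $\sum_x(5/3)^{t\,\mathrm{cut}(x)}$. For polynomially large $t$, a relative approximation of this sum gives the maximum cut.

## 3 Policy Evaluation Using Gradient Critics

We join the network to a trivial one through the family
$$p_v^\theta(a\mid x)=(1-\theta^K)\,\mathbf 1\{a=0\}+\theta^KF_{v,a}(\theta\,y_v(x)).\tag{1}$$
At $\theta=0$ every non-input node outputs $0$, and at $\theta=1$ we recover the target. We allow complex $\theta$. The entries of $p_v^\theta$ always sum to one, although they need not be probabilities. The constants used throughout are
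$$r_0=\frac1{36Bm},\quad C_0=2qB,\quad r=\frac{r_0^2}{2C_0W^2},\quad K=\Big\lceil\frac{12BC_0}{r}\Big\rceil,\quad \rho=\frac r{32C_0K}.\tag{2}$$

For a kernel $p$ at node $v$, write $(pf)(x)=\sum_ap(a\mid x)f(x,a)$. The value critics satisfy the Bellman equation
$$V_N^\theta(x)=\mathbf 1\{x_N=1\},\qquad V_{v-1}^\theta=p_v^\theta V_v^\theta,$$
and $V=V_n^1$.

Fix $\theta_0\in[0,1]$. Let $\Gamma_v^{(j)}$ and $p_v^{(j)}$ be the $j$-th Taylor coefficients of $V_v^\theta$ and $p_v^\theta$ at $\theta_0$. Differentiation gives
$$\Gamma_{v-1}^{(j)}=p_v^{(0)}\Gamma_v^{(j)}+\sum_{i=1}^jp_v^{(i)}\Gamma_v^{(j-i)}.\tag{3}$$
For $j=1$, this is the gradient Bellman equation of Tosatto et al. (2022). We call $\Gamma^{(j)}$ the *gradient critic of order $j$*. All orders share one transition operator, and lower orders supply the rewards of higher ones.

The next lemma, proved in Appendix A.1, converts derivatives at $0$ into a value at $1$.

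**Lemma 1 (Extrapolation; after Barvinok, 2016).** There are constants $R>1$ and $G\ge1$, depending only on $\rho$, with the following property. For each $k$, one can compute in time $\mathrm{poly}(k)$ rational numbers $\alpha_{k,j}$ with $|\alpha_{k,j}|\le G^j$ such that
$$\Big|f(1)-\sum_{j=0}^k\alpha_{k,j}\frac{f^{(j)}(0)}{j!}\Big|\le\frac{2R^{-k}}{R-1}$$
whenever $f$ is holomorphic and bounded by $2$ on the open $\rho$-neighborhood of $[0,1]$.

Our estimator queries the gradient critics of the trivial network at the start state:
$$\hat V_k(s)=\sum_{j=0}^k\alpha_{k,j}\,\Gamma_n^{(j)}(s)\qquad(\theta_0=0).\tag{4}$$
Two difficulties remain. We must compute the critics up to logarithmic order in polynomial time. We must also bound $V_n^\theta$ on a complex neighborhood that does not shrink as the network grows. We treat these in turn.

## 4 Estimating the Gradient Critics

In this section $\theta_0=0$ and $k\ge1$. All power series in $\theta$ are taken modulo $\theta^{k+1}$.

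### 4.1 The Bellman Equation on Polynomials

Introduce a variable $z_{u,b}$ for each indicator $\mathbf 1\{x_u=b\}$, and define
$$Y_v(z)=\sum_{u<v}\sum_bM_v(u,b)z_{u,b},\qquad P_{v,a}(z)=(1-\theta^K)\mathbf 1\{a=0\}+\theta^KF_{v,a}(\theta Y_v(z)).$$
The coefficient of $\theta^j$ in $P_{v,a}$ has degree at most $j$ in $z$.

Let $\mathcal L_v$ be linear over $\theta$ and the variables of earlier nodes. On monomials in the variables of node $v$, define it by
$$1\mapsto1,\qquad z_{v,a}^i\mapsto P_{v,a}\quad(i\ge1),$$
and send every monomial involving two different symbols to $0$. Evaluated at indicators, this is exactly the backup by $p_v^\theta$. Hence the polynomials
$$Q_N=z_{N,1},\qquad Q_{v-1}=\mathcal L_vQ_v\tag{5}$$
evaluate to $\sum_{j\le k}\theta^j\Gamma_v^{(j)}$. By backward induction, the coefficient of $\theta^j$ in $Q_v$ has degree at most $j+1$.

### 4.2 A Deterministic Estimator

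In a dense network, (5) can produce $N^{\Theta(k)}$ monomials. We replace it by a forward computation in which the backups become constant-term extractions.

Write $\mathrm{CT}$ for the constant term of a Laurent polynomial, and $\|\cdot\|_1$ for the sum of the absolute values of its coefficients. With $0^0=1$, set
$$h(\zeta)=\sum_{i=0}^k\frac{(2\zeta)^{-i}}{i+1},\qquad \nu(\omega)=\sum_{i=0}^{k+1}\frac{(1-i)^{i-1}}{i!}\Big(\frac\omega6\Big)^{i-1}.$$
The second polynomial is chosen so that $\mathrm{CT}\,\nu=1$ and $\mathrm{CT}\,\nu^l=0$ for $2\le l\le k+1$.

Give each non-input node auxiliary variables $\omega_v$ and $\zeta_{v,a}$, $a\in\mathcal A$. Define *surrogates* for the indicators by $Z_{u,b}=\mathbf 1\{s_u=b\}$ at the inputs and
$$Z_{v,a}=2\zeta_{v,a}+\nu(\omega_v)\,h(\zeta_{v,a})\,P_{v,a}(Z)\qquad(v>n).\tag{6}$$
Let $Z_{v,a}^{(j)}$ be the coefficient of $\theta^j$, and put $\sigma=1/(100Bm)$.

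**Lemma 2 (Surrogates).** For every $j\le k$:

1. $\mathrm{CT}\,Z_{N,1}^{(j)}=\Gamma_n^{(j)}(s)$.
2. $\|Z_{v,a}^{(j)}\|_1\le50\sigma^{-j}$ for all $v,a$.
3. Every exponent in $Z_{v,a}^{(j)}$ has absolute value at most $k(j+1)$.

The proof is in Appendix A.2.

The constant term of a Laurent polynomial with small $\ell_1$ norm can be approximated by a standard small-bias construction (Alon et al., 1992; Klivans & Spielman, 2001). Let $\ell>k(k+1)$ be prime, and number the auxiliary variables $1,2,\dots$. For $t\in\{0,\dots,\ell-1\}$, substitute $\eta^{\,t^i\bmod\ell}$ for variable $i$ and work modulo $\eta^\ell-1$. Let $\hat\Gamma^{(j)}$ be the coefficient of $\eta^0$ in the image of $Z_{N,1}^{(j)}$, averaged over $t$.

**Proposition 1 (Estimation Error).** $\;|\hat\Gamma^{(j)}-\Gamma_n^{(j)}(s)|\le50\sigma^{-j}(q+1)N/\ell$.

*Proof.* A monomial with exponent vector $e\ne0$ maps to $\eta^0$ exactly when $\sum_ie_it^i\equiv0\pmod\ell$. By part 3 of Lemma 2, this is a nonzero polynomial in $t$ over $\mathbb F_\ell$. It has at most $(q+1)N$ roots. Sum over the nonconstant monomials and apply parts 1 and 2. ∎

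Each substitution is a ring homomorphism. We can therefore run (6) directly in the smaller ring, without ever expanding the multivariate surrogates.

## 5 Accurate Extrapolation Under Weak Coupling

We now construct one normed space that holds the critics of all orders.

For configurations $x,x'$, let $x^U$ equal $x'$ on $U$ and $x$ elsewhere. Define the mixed differences
$$\nabla_Sf(x,x')=\sum_{U\subseteq S}(-1)^{|S\setminus U|}f(x^U),\qquad D_S(f)=\max_{x,x'}|\nabla_Sf(x,x')|.$$
Thus $D_\emptyset$ is the max norm. Put $r_S=\prod_{u\in S}rw_u$, and note that $rw_u\le r_0$. We measure functions $f$ and kernels $e$ by
$$\|f\|=\sum_Sr_SD_S(f),\qquad |e|_*=\sum_a\sum_Sr_0^{|S|}D_S\big(e(a\mid\cdot)\big).$$

Substituting the inversion formula $f(x^T)=\sum_{U\subseteq T}\nabla_Uf(x,x')$ gives the product rule
$$\nabla_S(fg)(x,x')=\sum_{U\subseteq S}\nabla_Uf(x,x')\,\nabla_{S\setminus U}g(x^U,x').\tag{7}$$
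Consequently $\|fg\|\le\|f\|\,\|g\|$.

Fix $\theta_0\in[0,1]$. We compare (1) with the probability kernel
$$\bar p_v(a\mid x)=(1-\theta_0^K)\mathbf 1\{a=0\}+\theta_0^Kp_v(a\mid x),$$
whose influences are at most $c_{vu}$. Put $e_v^{(0)}=p_v^{(0)}-\bar p_v$ and $e_v^{(i)}=p_v^{(i)}$ for $i\ge1$. Each $e_v^{(i)}$ sums to zero over $a$.

**Lemma 3 (Local Laws).** $\;|p_v|_*\le C_0$ and $\sum_{i\ge0}\rho^i|e_v^{(i)}|_*\le r/2$.

The proof consists of Cauchy estimates and is in Appendix A.3.

For a function $f$ of $x_1,\dots,x_v$, measure its dependence on the last variable by
$$I_v(f)=\sum_{T\subseteq[v-1]}r_TD_{T\cup\{v\}}(f).$$

**Lemma 4 (One Backup).** For every complex-valued $f$,
$$\|\bar p_vf\|\le\|f\|-\tfrac r2I_v(f).$$
If a kernel $e$ satisfies $\sum_ae(a\mid x)=0$ for all $x$, then $\|ef\|\le|e|_*I_v(f)$.

*Proof.* For the second claim, write $ef=\sum_ae(a\mid\cdot)\,(f(\cdot,a)-f(\cdot,0))$. Each difference has norm at most $I_v(f)$, and the norm is submultiplicative.

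For the first claim, define $\gamma_U=\frac12\max_{x,x'}\sum_a|\nabla_U\bar p_v(a\mid\cdot)(x,x')|$ for nonempty $U$. A real vector $\mu$ with zero sum satisfies
$$\Big|\sum_a\mu_ag_a\Big|\le\tfrac12\|\mu\|_1\max_{a,b}|g_a-g_b|$$
for every complex vector $g$, as one sees by coupling the positive and negative parts of $\mu$.

Apply (7) to each term of $\bar p_vf=\sum_a\bar p_v(a\mid\cdot)f(\cdot,a)$. The contribution of $U=\emptyset$ is a convex combination, so it is bounded by $D_S(f)$. The last inequality bounds the other contributions. Hence, for $S\subseteq[v-1]$,
$$D_S(\bar p_vf)\le D_S(f)+\sum_{\emptyset\ne U\subseteq S}\gamma_U\,D_{(S\setminus U)\cup\{v\}}(f).$$
Multiply by $r_S$ and sum over $S$. Since $\sum_{S\subseteq[v-1]}r_SD_S(f)=\|f\|-rw_vI_v(f)$, we obtain
$$\|\bar p_vf\|\le\|f\|+\Big(\sum_{U\ne\emptyset}r_U\gamma_U-rw_v\Big)I_v(f).$$
Singletons contribute at most $r\sum_uc_{vu}w_u=r(w_v-1)$ to the inner sum. By Lemma 3 and (2), larger sets contribute at most $(rW/r_0)^2|p_v|_*\le r/2$. ∎

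The ordinary backup thus lowers the norm by a multiple of $I_v(f)$. The reward terms in (3) raise it by multiples of the same quantity, so the decrease pays for them.

**Theorem 1 (Bounded Critics).** Under Assumptions 1 and 2, for every $\theta_0\in[0,1]$ and $n\le v\le N$,
$$\sum_{j\ge0}\rho^j\|\Gamma_v^{(j)}\|\le2.$$
Consequently,
$$\max_s|V(s)-\hat V_k(s)|\le\frac{2R^{-k}}{R-1}.\tag{8}$$

*Proof.* Rewrite (3) as
$$\Gamma_{v-1}^{(j)}=\bar p_v\Gamma_v^{(j)}+\sum_{i=0}^je_v^{(i)}\Gamma_v^{(j-i)}.$$
For any $k$, Lemma 4 gives
$$\sum_{j\le k}\rho^j\|\Gamma_{v-1}^{(j)}\|\le\sum_{j\le k}\rho^j\|\Gamma_v^{(j)}\|+\Big(\sum_{i\ge0}\rho^i|e_v^{(i)}|_*-\frac r2\Big)\sum_{j\le k}\rho^jI_v(\Gamma_v^{(j)}).$$
The last term is nonpositive by Lemma 3. At $v=N$, only order zero is nonzero, and its norm is $1+rw_N\le2$. Backward induction proves the first claim.

The function $\theta\mapsto V_n^\theta(s)$ is holomorphic within distance $1/B$ of $[0,1]$. By the first claim, its Taylor series at each $\theta_0$ is bounded by $2$ on the disc of radius $\rho$. Lemma 1 gives (8). ∎

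**Remark:** The proof uses no reversibility or stationarity, and no lower bound on probabilities. It also places no restriction on the total influence that a variable exerts on its children.

### 5.1 Features Shared by All Policies

Call a set of nodes a *cluster* if it contains $N$ and each of its other nodes has a child in the set. The *cluster features of order $k$* are the indicators $\mathbf 1\{s_T=b\}$, where $T$ is the set of inputs in a cluster of size at most $k+1$ and $b\in\mathcal A^T$. They depend only on the graph.

**Theorem 2 (Polynomially Many Features).** Let $\varepsilon\in(0,1)$. Under Assumptions 1 and 2, there is $k=O(\log(2/\varepsilon))$, independent of the network, such that:

1. $V$ is within $\varepsilon$ in max norm of a polynomial of degree at most $k+1$ in the indicators of $s$.
2. If every node has at most $d$ parents, this polynomial lies in the span of the cluster features of order $k$. Their number is at most $(q(d+1)^2)^k$.

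For fixed $d$, there are thus $(2/\varepsilon)^{O(1)}$ features. The coefficients can be computed deterministically in time polynomial in the input length and $1/\varepsilon$.

*Proof.* Choose $k$ by (8) and take the polynomial $\hat V_k$. Its degree was bounded in Section 4.1.

We claim that each monomial in the coefficient of $\theta^j$ in $Q_v$ involves only nodes of some cluster of size at most $j+1$. This holds for $Q_N$. A backup that raises the order in $\theta$ by $i$ introduces at most $i$ parents of a node already in the cluster. The claim follows by induction, and $v=n$ gives the assertion about the span.

A cluster has a spanning tree rooted at $N$, obtained by attaching each other node to one of its children in the cluster. A depth-first traversal encodes this tree by a word of length $2k$ over $\{1,\dots,d,\text{back}\}$, padded if necessary. There are therefore at most $(d+1)^{2k}$ clusters, each with at most $k$ inputs.

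Each cluster supports $2^{O(k)}$ monomials of degree at most $k+1$. So every $Q_v$ has $2^{O(k)}$ terms, and (5) can be executed explicitly. Appendix A.4 bounds the bit lengths. ∎

**Corollary 1 (Networked MDPs).** Fix $q,d,\delta$ and a graph on $n$ agents with maximum degree $d$. Consider the indicators of state-action configurations on connected sets of $O(\log(2/\varepsilon))$ agents. These $n(2/\varepsilon)^{O(1)}$ features approximate $Q^\pi$ within $\varepsilon$ in max norm. This holds for every $\delta$-contracting MDP on the graph, every local policy $\pi$ and every discount factor $\gamma\in[0,1)$.

*Proof.* We have $Q^\pi(x)=\sum_t\gamma^t\frac1n\sum_i\mathbb E[r_i(X_{i,t})\mid X_0=x]$. Couple two runs optimally at each agent and each step. The largest disagreement probability contracts by $1-\delta$ per step, so the term at time $t$ varies by at most $(1-\delta)^t$ over starting points.

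For some $T=O(\log(2/\varepsilon))$, the tail $t\ge T$ is therefore within $\varepsilon/2$ of a constant. Apply Theorem 2 with accuracy $\varepsilon/(2T)$ to each earlier reward. A cluster projects onto a connected set of agents. The traversal argument shows that at most $n(d+1)^{2k}$ connected sets have size at most $k+1$. ∎

Weak coupling thus supplies an approximate form of the realizability that Tosatto et al. (2022) assume. It suffices to look at small connected sets within a neighborhood, rather than at the whole neighborhood.

## 6 Controlling the Bias and the Running Time

The order $k$ controls the extrapolation bias, and the prime $\ell$ controls the error in the critics. Algorithm 1 balances the two.

> **Algorithm 1: Deterministic evaluation with gradient critics**
>
> **Input:** network, start state $s$, accuracy $\varepsilon\in(0,1)$.
>
> 1. Choose the least $k\ge1$ with $2R^{-k}/(R-1)\le\varepsilon/2$.
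> 2. Choose the least prime $\ell\ge100(k+1)(q+1)N(G/\sigma)^k/\varepsilon$.
> 3. For $t=0,\dots,\ell-1$:
>    - replace auxiliary variable $i$ by $\eta^{\,t^i\bmod\ell}$;
>    - run (6) for $v=n+1,\dots,N$ in $\mathbb Q[\theta,\eta]/(\theta^{k+1},\eta^\ell-1)$;
>    - record the coefficients of $\theta^j\eta^0$ in $Z_{N,1}$ for $j\le k$.
> 4. Average over $t$ to obtain $\hat\Gamma^{(0)},\dots,\hat\Gamma^{(k)}$.
> 5. Return $\sum_{j\le k}\alpha_{k,j}\hat\Gamma^{(j)}$.

**Theorem 3 (Deterministic Evaluation).** Under Assumptions 1 and 2, Algorithm 1 returns $V(s)$ within additive error $\varepsilon$. Its bit complexity is polynomial in the input length and $1/\varepsilon$.

*Proof.* The bias is at most $\varepsilon/2$ by (8). We have $\ell>k(k+1)$, so Proposition 1 bounds the remaining error by
$$\sum_{j\le k}G^j\,\frac{50\sigma^{-j}(q+1)N}{\ell}\le\frac\varepsilon2.$$

Since $k=O(\log(2/\varepsilon))$, Bertrand's postulate gives $\ell\le N(2/\varepsilon)^{O(1)}$, and trial division finds $\ell$. The ring has dimension $(k+1)\ell$ over $\mathbb Q$. At each node we form $m$ sums of at most $qN$ terms and evaluate $q$ Taylor polynomials with at most $(k+1)^m$ terms each. There are $\ell$ passes, so the number of rational operations is polynomial. Appendix A.4 shows that the operands have polynomial length. ∎

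In particular, sigmoid belief networks with $\sum_u|J_{vu}|\le1-\delta$ admit deterministic, fully polynomial approximation of their marginals, at any depth and fan-in. By summing reward terms, we can also evaluate a $\delta$-contracting MDP with smooth transitions on any graph. The time is polynomial in the input length, $1/\varepsilon$ and $1/(1-\gamma)$.

## 7 Beyond Weak Coupling

Theorems 2 and 3 apply whenever the row sums of the influence matrix are at most $1-\delta$. The next result shows what happens on the other side of this threshold, and that the feature bounds have the right form.

**Theorem 4 (Sharpness).** Fix a rational $\delta\in(0,1]$.

1. For sigmoid networks with $\sum_u|J_{vu}|\le1+\delta$, approximating $V$ within some constant $\varepsilon(\delta)>0$ is promise-BPP-hard.
2. For each power of two $n\ge2$, there is a graph with $n$ inputs, fan-in three and $n^{O(1/\delta)}$ nodes with the following property. Any linear space that approximates within $1/8$ the values of all table networks on it with row sums at most $1+\delta$ has dimension at least $\frac34 2^n-1$.
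3. Let $W=2$ and $\varepsilon=4^{-j}$. On some graph of fan-in two, a space approximating all values within $\varepsilon$ has dimension at least $\frac34\varepsilon^{-1/2}-1$. On some graph with $n$ inputs and unrestricted fan-in, it has dimension at least $\frac34\binom nj-1$.

The proof, in Appendix A.5, adapts von Neumann's (1956) restoration of noisy signals. Parts 2 and 3 are unconditional. Part 1 is a barrier rather than an impossibility result: extending Theorem 3 past the threshold would derandomize all of promise-BPP.

## 8 Conclusion and Future Work

The gradient Bellman equation uses the same transition operator at every order. Under weak coupling, one norm controls that operator and all the reward terms, uniformly in the size of the network. The value can therefore be recovered from logarithmically many gradient critics of a trivial process. This yields polynomially many features on sparse graphs and deterministic evaluation on arbitrary graphs.

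The polynomial exponents grow very quickly with $W$, so the algorithm is not practical as stated. We have not treated row sums exactly equal to one, or dense local laws that are only Lipschitz. It would also be interesting to know whether similar bounds hold for regularized optimal value functions.

## A Supplement to the Analysis

Sections A.1–A.3 prove Lemmas 1–3. Section A.4 bounds the bit lengths, and Section A.5 proves Theorem 4.

### A.1 Extrapolation

*Proof of Lemma 1.* Let
$$g_0(z)=-\tfrac\rho2\log\big(1-(1-e^{-2/\rho})z\big).$$
Then $g_0(0)=0$ and $g_0(1)=1$. On the closed unit disc,
$$|\mathrm{Im}\,g_0|\le\pi\rho/4,\qquad -\tfrac\rho2\log2\le\mathrm{Re}\,g_0\le1.$$
The image of the disc is therefore a compact subset of the open $\rho$-neighborhood of $[0,1]$.

The function $g_0$ is holomorphic on a larger disc. Truncating its series, rounding and normalizing gives a rational polynomial $g$ with $g(0)=0$, $g(1)=1$ and the same inclusion. By continuity, the inclusion persists on a closed disc of some rational radius $R>1$.

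By Cauchy's estimate, the $i$-th Taylor coefficient of $f\circ g$ has modulus at most $2R^{-i}$. The sum of its coefficients through order $k$ is thus within $2R^{-k}/(R-1)$ of $f(1)$. Since $g(0)=0$, this sum has the stated form with $\alpha_{k,j}=\sum_{i\le k}[z^i]g(z)^j$. Take $G=\|g\|_1$. ∎

### A.2 The Surrogates

*Proof of Lemma 2.* Let $\mathcal W(t)$ be the Lambert series, defined by $\mathcal We^{\mathcal W}=t$. For $l\ge1$, Lagrange inversion gives
$$e^{l\mathcal W(t)}=\sum_{i\ge0}\frac{l(l-i)^{i-1}}{i!}t^i.$$
With $t=\omega/6$, the polynomial $t\nu$ is $e^{\mathcal W(t)}$ truncated at degree $k+1$. For $1\le l\le k+1$, it follows that
$$\mathrm{CT}\,\nu^l=[t^l]e^{l\mathcal W(t)}=\mathbf 1\{l=1\}.$$
Also $\|\nu\|_1\le6\sum_i(e/6)^i\le12$ and $\|h\|_1\le2$.

**Part 1.** Consider $\prod_aZ_{v,a}^{i_a}$ with $\sum_ai_a\le k+1$. Expand it in powers of $\nu(\omega_v)$, and take the constant term in the auxiliary variables of node $v$. These variables do not occur in $P_{v,a}(Z)$.

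Powers $\nu^l$ with $l\ge2$ contribute zero. The term without $\nu$ contributes $1$ if all $i_a$ vanish, and zero otherwise. The coefficient of $\nu$ is
$$\sum_{a:\,i_a\ge1}i_aP_{v,a}(Z)\,(2\zeta_{v,a})^{i_a-1}h(\zeta_{v,a})\prod_{b\ne a}(2\zeta_{v,b})^{i_b}.$$
We have $\mathrm{CT}[(2\zeta)^{i-1}h(\zeta)]=1/i$ for $1\le i\le k+1$. So this term contributes $P_{v,a}(Z)$ if $a$ is the only symbol with a positive exponent, and zero otherwise.

Thus the constant term at node $v$ acts as $\mathcal L_v$ on polynomials of degree at most $k+1$. It maps $Q_v(Z)$ to $Q_{v-1}(Z)$. Applying this for $v=N,\dots,n+1$ proves part 1.

**Part 2.** Use the submultiplicative norm $\|A\|_\sigma=\sum_j\sigma^j\|A^{(j)}\|_1$. We show $\|Z_{v,a}\|_\sigma\le50$ by induction. This is clear at the inputs.

By the inductive hypothesis, each coordinate of $\theta Y_v(Z)$ has norm at most $50\sigma$. By Cauchy's estimate, a Taylor coefficient of $F_{v,a}$ of total degree $i$ has modulus at most $B^{i+1}$. Hence
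$$\|F_{v,a}(\theta Y_v(Z))\|_\sigma\le B(1-50\sigma B)^{-m}=B\big(1-\tfrac1{2m}\big)^{-m}\le2B.$$
It follows that $\|P_{v,a}(Z)\|_\sigma\le1+\sigma^K(1+2B)\le2$. Then (6) gives $\|Z_{v,a}\|_\sigma\le2+12\cdot2\cdot2=50$.

**Part 3.** The coefficient of $\theta^j$ in $P_{v,a}(Z)$ is a linear combination of products $Z^{(j_1)}\cdots Z^{(j_l)}$ from earlier nodes, with $\sum_i(j_i+1)\le j$. By induction, its exponents have absolute value at most $kj$. The new variables of node $v$ have exponents of absolute value at most $k$. ∎

### A.3 Norms of the Local Laws

*Proof of Lemma 3.* Let $H^\theta(a\mid x)=F_{v,a}(\theta y_v(x))$. We first show that
$$|H^\theta|_*\le C_0\qquad\text{whenever }\operatorname{dist}(\theta,[0,1])\le\frac1{3B}.\tag{9}$$

Put $b_u=\sum_b\|M_v(u,b)\|_1$, so that $\sum_ub_u\le m$. Fix $x,x'$ and a set $S$ of size $j\ge1$. We may assume $b_u>0$ on $S$, since otherwise the mixed difference vanishes. The vector $\xi_u=M_v(u,x_u')-M_v(u,x_u)$ has max norm at most $b_u$, and
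$$\nabla_SH^\theta(a\mid\cdot)(x,x')=\int_{[0,1]^S}\Big(\prod_{u\in S}\frac{\partial}{\partial t_u}\Big)F_{v,a}\Big(\theta\Big(y_v(x)+\sum_{u\in S}t_u\xi_u\Big)\Big)\,dt.$$

The point $y_v(x)+\sum_ut_u\xi_u$ is a convex combination of values of $y_v$, so it lies in $[-1,1]^m$. After multiplication by $\theta$, it is within $1/(3B)$ of that cube. Now move each $t_u$ within a complex disc of radius $1/(6Bjb_u)$. Since $|\theta|\le2$, this moves the argument of $F_{v,a}$ by at most another $1/(3B)$. Cauchy's estimate therefore gives
$$D_S(H^\theta(a\mid\cdot))\le B(6Bj)^j\prod_{u\in S}b_u.$$
Use $\sum_{|S|=j}\prod_{u\in S}b_u\le m^j/j!$ and $j^j\le e^jj!$. Including the empty set, we get
$$|H^\theta|_*\le qB\sum_{j\ge0}(6eBmr_0)^j\le2qB.$$
This proves (9), and $\theta=1$ gives $|p_v|_*\le C_0$.

By (9) and Cauchy's estimate, $|\partial_\theta H^\theta|_*\le3BC_0$ on $[0,1]$. Therefore
$$|e_v^{(0)}|_*=\theta_0^K|H^{\theta_0}-H^1|_*\le3BC_0\,\theta_0^K(1-\theta_0)\le\frac{3BC_0}K\le\frac r4.$$

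Finally, consider the disc $|\theta-\theta_0|\le1/K$. Since $K\ge3B$, the bound (9) applies there. Also $|\theta|^K\le e$, so $|p_v^\theta|_*\le1+e+eC_0\le4C_0$. Hence $|p_v^{(i)}|_*\le4C_0K^i$, and
$$\sum_{i\ge1}\rho^i|e_v^{(i)}|_*\le8C_0K\rho=\frac r4.\qquad∎$$

### A.4 Bit Lengths

Let $\Lambda$ be the product of the denominators of the weights, of the Taylor coefficients through degree $k$, and of the coefficients of $\nu(\omega)h(\zeta)$. Its bit length is polynomial in the input length and $2^k$.

We claim that $\Lambda^{3j+1}Z_{v,a}^{(j)}$ has integer coefficients. Apart from integer constants, a term of order $j$ in $P_{v,a}(Z)$ consists of one Taylor coefficient, $l$ weights and $l$ surrogate coefficients. Their orders $j_1,\dots,j_l$ satisfy $K+l+\sum_ij_i=j$. By induction, the denominator of this term divides $\Lambda^{1+2l+3\sum_ij_i}$, which divides $\Lambda^{3j}$. Multiplication by $\nu h$ proves the claim.

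Lemma 2 bounds the magnitudes of these coefficients. The intermediate sums and products at a node have denominators dividing $\Lambda^{O(k)}$ and magnitude $2^{O(k)}$. The substitutions in Algorithm 1 preserve these bounds.

For (5), the coefficient of $\theta^j$ in $P_{v,a}(z)$ has denominators dividing $\Lambda^j$. The same then holds for $Q_v$. The estimate in Appendix A.2, with the variables $z$ in place of the surrogates, gives $\|P_{v,a}(z)\|_\sigma\le2$. Thus $\|Q_v\|_\sigma\le2^{N-v}$, and all coefficients again have polynomial bit length.

### A.5 Lower Bounds

*Proof of Theorem 4.* Nodes take values $\pm1$, and we specify each local law by its conditional mean. Thus $V=(1+\mathbb EX_N)/2$.

**Part 1.** It is promise-BPP-hard to decide whether a NAND circuit with random inputs accepts with probability at least $0.9$ or at most $0.1$. Represent true by $+1$, and let $S$ count the inputs and gates.

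Put $\beta=1+\delta$ and $g(y)=\tanh(\beta y)$. Let $\mu$ be the positive fixed point of $g$, and put $a=\tanh(\mu/4)$. By monotonicity and concavity, the iterates of $g$ converge to $\mu$ uniformly on $[a,1]$. Choose constants $t$ and $\tau>0$ such that
$$|g^{\circ t}(y)-\mu|\le\frac\mu{16}\quad\text{on }[a,1],\qquad \tau\sum_{i=0}^t\beta^i\le\frac\mu{16}.$$
Choose also a bias $b$ with $e^{2b}$ rational and $|b-\mu/2|\le\mu/8$.

A *bundle* is a group of nodes that are conditionally independent and identically distributed given earlier nodes. Represent each circuit input and each gate by $t+1$ successive bundles. Every bundle after the first has mean $g(y)$, where $y$ is the average of the preceding bundle. The first bundle is defined as follows.

- For a random input, add a fair sign $x$ and use mean $\tanh x$.
- For a NAND gate, use mean $\tanh(b-(y_1+y_2)/2)$, where $y_1,y_2$ are the final bundle averages of its two arguments.

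All these nodes are sigmoid nodes with total absolute weight at most $\beta$. Take bundles of size $O_\delta(\log(2S))$. By Hoeffding's inequality, with probability at least $1-\mu/20$, every bundle average is within $\tau$ of its conditional mean.

On this event, we claim that each final average is within $\mu/8$ of $\mu x$, where $x$ is the corresponding circuit value. For a gate, induction puts the argument of $\tanh$ within $\mu/4$ of $\mu(1-x_1-x_2)/2$. The first mean therefore has the correct sign and magnitude at least $a$. The same holds for a random input. Since $g$ is odd and $\beta$-Lipschitz, the choices of $t$ and $\tau$ prove the claim.

Let $X_N$ have mean $g(y)$, where $y$ is the final average of the output gate. On the good event, this mean is within $\mu/4$ of $\mu x_{\rm out}$. Hence
$$|\mathbb EX_N-\mu\,\mathbb Ex_{\rm out}|\le\frac\mu4+\frac{2\mu}{20}=0.35\mu.$$
The promise gives $|\mathbb Ex_{\rm out}|\ge0.8$. So $V-\frac12$ has the sign of $\mathbb Ex_{\rm out}$ and magnitude at least $0.225\mu$. Accuracy $\mu/5$ decides the problem.

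**A dimension bound.** The parities $\chi_T(s)=\prod_{i\in T}s_i$ are orthonormal under the uniform distribution. Suppose a linear space approximates $t$ of them within $1/2$ in max norm. Each then has squared projection at least $3/4$ onto the space. Taking the trace of the projection shows that the dimension is at least $3t/4$.

**Part 2.** Fix $T\subseteq[n]$. A *leaf* for input $i$ copies $s_i$ if $i\in T$ and outputs $+1$ otherwise. With $\alpha=\delta/4$, use two gates whose means are
$$\frac{x_1x_2}2\qquad\text{and}\qquad\frac{1+\alpha}3(x_1+x_2+x_3)-\alpha x_1x_2x_3.$$
Both means lie in $[-1,1]$. The row sums are $1$ and $1+4\alpha=1+\delta$.

Feed every gate from disjoint subnetworks, which share only the deterministic inputs, so that its arguments are independent. On three copies with mean $y$, the second gate has mean $y+\alpha y(1-y^2)$. This preserves the sign and never decreases the magnitude. It increases the magnitude by at least $\alpha/5$ when $|y|\in[1/4,3/4]$.

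The first gate maps two means of magnitude at least $3/4$ to a mean with the product sign and magnitude at least $1/4$. Then $\lceil10/\delta\rceil$ rounds of the second gate restore magnitude at least $3/4$. After $\log_2n$ such stages, the network has $n^{O(1/\delta)}$ nodes, and its output mean is within $1/4$ of $\chi_T$. The graph does not depend on $T$.

Suppose a space approximates all these values within $1/8$. After adding the constants, it approximates all $2^n$ parities within $1/2$. The dimension bound applies.

**Part 3.** Combine $j$ leaves through a chain of $j-1$ gates with mean $x_1x_2/4$. Then $w_v\le2$ everywhere, and the output mean is $4^{1-j}$ times the product of the leaves. Approximating $V$ within $4^{-j}$ gives, after an affine change, an approximation of that product within $1/2$.

With $j$ inputs and the leaves of part 2, the graph has fan-in two and realizes $2^j=\varepsilon^{-1/2}$ parities. If each leaf may instead copy any one of $n$ inputs, it realizes all $\binom nj$ parities of size $j$. The dimension bound gives both claims. ∎
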